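# Agnostic Proper Learning of Totally Positive Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting a one-dimensional latent-variable model to data that need not come from the model. The classical minimum-distance estimator is statistically optimal for this task, but it is defined by a non-convex program. We show that this program can be solved globally, to any additive accuracy and in polynomial time, whenever the increments of the model are *totally positive*. This covers sums of $n$ independent Bernoulli, geometric or exponential variables, and $k$-component mixtures from one-parameter exponential families. For each class, $O(1/\epsilon^2)$ samples from an *arbitrary* distribution suffice to find a member of the class at Kolmogorov distance at most $\mathrm{OPT}+\epsilon$. The running time is polynomial in $1/\epsilon$ and in $n$ or $k$, with no separation assumption. For Bernoulli sums it is polynomial in $1/\epsilon$ and $\log n$. We also obtain robust proper learners in total variation, with nearly optimal sample size for all three classes of sums. One deterministic algorithm, SWEEP, handles every class.

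## 1 Introduction

A proper learner for a class of distributions receives samples and returns a member of the class that fits them. Properness matters when the parameters have a meaning, such as the stage durations of a process or the subpopulations of a mixture. Since data rarely follow a model exactly, one also wants an *agnostic* guarantee: the fit should be almost as good as the best one in the class, whatever the source of the data.

On the real line, the statistical side of this problem is well understood. The minimum-distance estimator (Wolfowitz, 1957) returns the member of the class whose distribution function is uniformly closest to the empirical one. With $O(1/\epsilon^2)$ samples, it is within $\epsilon$ of the best fit. Computing it, however, is a non-convex problem already for the two most basic latent structures, *sums* of independent variables and finite *mixtures*.

Diakonikolas et al. (2016a) pointed out both difficulties. For Bernoulli sums, they asked whether some formulation of the fitting problem yields a polynomial-time algorithm. For mixtures, they noted that efficient proper learners were known only for few components. Existing general methods enumerate a cover of the class or solve systems of polynomial inequalities, and both approaches take superpolynomial time. The cost is $(1/\epsilon)^{O(\log\log(1/\epsilon))}$ for well-specified Bernoulli sums (Diakonikolas et al., 2016a) and exponential in a power of $k$ for Gaussian mixtures (Li & Schmidt, 2017). For geometric sums, the known learner searches a cover (Kalavasis et al., 2022).

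We solve the fitting problem itself, for arbitrary data and with approximation factor one. The reason is common to all our classes: the change of the distribution function cannot oscillate more than the change of the ordered parameters that causes it.

**Contributions.**

- We define totally positive models and show that they include the sums and mixtures named in the abstract. We prove that their local sign structure implies a global one (Section 3).
- We give SWEEP, which finds a member of any such model inside any feasible band, up to a small tolerance, in polynomial time (Section 4).
- We derive agnostic proper learners with error $\mathrm{OPT}+\epsilon$ in Kolmogorov distance, and robust proper learners in total variation (Section 5).

Appendix A discusses further related work. Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. A *half-line* is a set $[t,\infty)$ or $(t,\infty)$. The Kolmogorov distance $d_K(P,Q)$ is the supremum of $|P(H)-Q(H)|$ over half-lines $H$, and $\mathrm{TV}$ is the total variation distance. A vector has an *alternation* of length $r$ starting with $s\in\{\pm1\}$ if some $r$ of its entries, read in order, have the strict signs $s,-s,s,\dots$.

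**Total positivity.** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. This property is preserved by products, transposition, limits, repetition of a row in place, and simultaneous reversal of rows and columns. Nonnegative bidiagonal matrices, triangular all-ones matrices, and Vandermonde matrices with ordered nonnegative nodes are TN. We use two classical results.

**Fact 1** (variation diminishing; Karlin, 1968, Ch. 5; Pinkus, 2010, Ch. 3). *If $A$ is TN and $Ah$ has an alternation of length $r$ starting with $s$, then so does $h$.*

**Fact 2** (Whitney, 1952). *Let $A$ be TN, with $A_{a-1,1}>0$, $A_{a,1}>0$, and $A_{a',1}=0$ for $a'>a$. Subtracting from row $a$ the multiple of row $a-1$ that cancels $A_{a,1}$ gives a TN matrix.*

**Model classes.** Parameters range over a given compact interval $\Theta$ with rational endpoints.

- *Sums.* $\mathcal S_n$ is the class of laws of $X_1+\dots+X_n$, where the $X_i$ are independent with arbitrary means in $\Theta$. They are all Bernoulli, all geometric on $\{0,1,\dots\}$, or all exponential. In the last case $\min\Theta>0$.
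- *Mixtures.* $\mathcal M_k$ is the class of mixtures of at most $k$ members of a family $(\nu_\theta)_{\theta\in\Theta}$. We assume that $[\nu_{\theta_a}(C_x)]_{a,x}$ is TN for all increasing parameters $\theta_a$ and ordered disjoint intervals $C_x$. Every natural exponential family has this property (Karlin, 1968).

Let $B$ bound the bit length of each sample and of the description of the family. For mixtures, we assume that $\nu_\theta(H)$ is $2^{\mathrm{poly}(B)}$-Lipschitz in $\theta$, and computable to accuracy $\xi$ in time polynomial in $1/\xi$ and the input length. Examples are the Poisson, binomial, geometric and exponential families, and Gaussians with a common variance.

**Agnostic proper learning.** The learner receives independent samples from an arbitrary distribution $P$ and must output a member of a class $\mathcal C$. The benchmarks are
$$\mathrm{OPT}_K=\inf_{Q\in\mathcal C}d_K(Q,P),\qquad \mathrm{OPT}_{\rm TV}=\inf_{Q\in\mathcal C}\mathrm{TV}(Q,P).$$

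## 3 Totally Positive Models

We discretize the parameters and sort them. A *box* is a pair $(i,a)\in[n]\times[M]$, with column $i$ and level $a$. A *diagram* is a set
$$D=\{(i,a):a\le y_i\},\qquad M\ge y_1\ge\dots\ge y_n\ge0,$$
and the integers $y_i$ are its *heights*. A box $c$ is a *corner* of $D$ if $D\triangle\{c\}$ is again a diagram. We write $(i,a)\prec(i',a')$ if $i<i'$ and $a>a'$. A sequence of boxes ordered by $\prec$ is a *chain*.

**Definition 1.** A map $T$ from diagrams to $\mathbb R^d$ is a *totally positive model with step $\rho$* if, for every diagram $D$ and every chain $c_1\prec\dots\prec c_q$ of corners of $D$, the matrix with columns
$$T(D\cup\{c_t\})-T(D\setminus\{c_t\}),\qquad t=1,\dots,q,$$
is TN and has entries at most $\rho$.

In particular, $T$ is monotone under inclusion, and $\|T(D)-T(E)\|_\infty\le\rho|D\triangle E|$.

Given a grid $\theta_0\le\dots\le\theta_M$ in $\Theta$, a diagram defines a distribution $Q_D$. For sums, $Q_D$ is the law of the sum with means $\theta_{y_1},\dots,\theta_{y_n}$. For mixtures, $Q_D=\frac1n\sum_i\nu_{\theta_{y_i}}$, so that $n$ is only the resolution of the weights.

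**Proposition 1.** *Let $H_1,\dots,H_d$ be half-lines, in decreasing order of inclusion for Bernoulli sums and in increasing order for the other classes. Then $T(D)=(Q_D(H_m))_{m\in[d]}$ is a totally positive model.*

Two lemmas explain why Definition 1 is useful. The first is local: moves at ordered corners can be combined so as to push ordered groups of coordinates in matching directions.

**Lemma 1.** *Let $A$ be a TN matrix with columns $A_1,\dots,A_q\in\mathbb R^d$, and let $\chi\in\{\pm1\}^q$. Let $I_1,\dots,I_q\subseteq[d]$ satisfy $m\le m'$ whenever $m\in I_t$, $m'\in I_{t'}$ and $t<t'$. Then some convex combination $w$ of $\chi_1A_1,\dots,\chi_qA_q$ satisfies $\chi_tw_m\ge0$ for all $t$ and all $m\in I_t$.*

The second is global: if two outputs cross many times, then so do the two diagrams.

**Lemma 2.** *Let $T$ be totally positive with step $\rho$, and let $\zeta\ge2\rho\sqrt{dnM}$. Let $D,E$ be diagrams. Suppose that $m_1<\dots<m_r$ and alternating signs $s_1,\dots,s_r$ satisfy*
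$$s_t\big(T_{m_t}(E)-T_{m_t}(D)\big)>\zeta\qquad\text{for all }t.$$
*Then there is a chain $b_1\prec\dots\prec b_r$ with $b_t\in E\setminus D$ when $s_t=1$, and $b_t\in D\setminus E$ when $s_t=-1$.*

Neither lemma needs a lower bound on any minor. This is essential, because the parameters of these models can be exponentially ill-conditioned (Diakonikolas et al., 2016a).

## 4 Fitting a Totally Positive Model

In this section we are given $L,U\in\mathbb Q^d$, and we look for a diagram whose image lies in the band $[L,U]$. Section 4.1 describes the diagrams that we search, and Section 4.2 presents the algorithm.

### 4.1 Staircase Diagrams

We use two orderings of the boxes. The *row order* lists them by increasing level, and by increasing column within a level. The *column order* lists them by decreasing column, and by decreasing level within a column. Comparing the definitions gives
$$b\prec b'\iff b'\text{ precedes }b\text{ in both orders}.\tag{1}$$

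Consider nonnegative integer counters $u_0,u_1,\dots$ such that $u_l\le u_{l-2}$ for all $l$, where $u_{-2}=u_{-1}=nM$, and such that $u_l=0$ for $l>j$. Let $S_l$ consist of the first $u_l$ boxes, in the row order if $l$ is even and in the column order if $l$ is odd. Let $c_l$ be the next box in that order. Define
$$\kappa(b)=\min\{l\ge0:b\notin S_l\},\qquad D(u)=\{b:\kappa(b)\text{ is odd}\}.$$
Thus $D(u)$ is a staircase. Even counters raise its horizontal sides, and odd counters move its vertical sides to the left. We call a chain *alternating* if its boxes lie alternately inside and outside $D(u)$.

**Lemma 3.** *The set $D(u)$ is a diagram, and the following hold.*

*(a) No alternating chain of $j+2$ boxes starts inside $D(u)$.*

*(b) If an alternating chain of $j+1$ boxes starts outside $D(u)$, then $u_l<u_{l-2}$ for all $0\le l\le j$.*

*(c) Suppose $u_l<u_{l-2}$ for all $0\le l\le j$. Incrementing such a counter $u_l$ either leaves $D(u)$ unchanged, or adds $c_l$ ($l$ even), or removes $c_l$ ($l$ odd). If each of these $j+1$ increments changes $D(u)$, then $c_0\prec\dots\prec c_j$.*

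*(d) If $j\le2k-2$, one can compute a diagram with at most $k$ distinct heights that differs from $D(u)$ in at most $k(n+M)$ boxes.*

### 4.2 The SWEEP Algorithm

Let $K=dnM$, and fix a rational tolerance $\zeta\ge9d\rho\sqrt{nM}$. The algorithm accesses $T$ through a fixed rational approximation $\widetilde T$ with error at most $\xi=\rho/(2K)$. At the current diagram, coordinate $m$ is *high* if $\widetilde T_m\ge U_m+3\zeta$, and *low* if $\widetilde T_m\le L_m-3\zeta$.

SWEEP starts from the empty diagram and pushes all coordinates up. A coordinate that is pushed out of the band becomes a *pointer* and is held in place. The pointers $m_1<\dots<m_j$ cut $[d]$ into regions, which are pushed alternately up and down.

> **Algorithm 1: SWEEP**
>
> Set $u=0$, $j=0$, $m_0=0$, $m_l=d+1$ for $l\ge1$, and $e=0\in\mathbb R^d$.
>
> While $\widetilde T_m(D(u))<L_m-5\zeta$ for some $m$:
>
> 1. As long as possible, pick $l\le j$ and $m$ with $m_l<m<m_{l+1}$, where $l$ is even and $m$ is high, or $l$ is odd and $m$ is low. Set $m_{l+1}\leftarrow m$ and $j\leftarrow\max\{j,l+1\}$.
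> 2. If incrementing some $u_l$ with $l\le j$ leaves $D(u)$ unchanged, increment it and begin the next iteration.
> 3. Let $g_l=\widetilde T(D(u)\triangle\{c_l\})-\widetilde T(D(u))$. By linear programming, find a convex combination $w$ of $g_0,\dots,g_j$ such that $(-1)^lw_m\ge-2\xi$ for all $l\le j$ and all $m\in[d]$ with $m_l\le m\le m_{l+1}$.
> 4. Pick $l\le j$ with $\langle e,g_l-w\rangle\le0$. Set $e\leftarrow e+g_l-w$ and increment $u_l$.
>
> Return $D(u)$.

The algorithm aborts if an instruction cannot be carried out, or if it needs more than $K$ iterations.

**Theorem 1.** *Let $T$ be totally positive with step $\rho$. SWEEP uses $O(d^2nM)$ evaluations of $\widetilde T$, and further time polynomial in $d,n,M$ and the bit length of its data. If some diagram $E$ satisfies $L\le T(E)\le U$, then SWEEP returns a diagram $D$ with*
$$L-6\zeta\le T(D)\le U+6\zeta.$$
*If $E$ has at most $k$ distinct heights, then $D$ can be rounded to a diagram with at most $k$ distinct heights, at an additional error of $k\rho(n+M)$.*

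The running time is bounded because counters never decrease. Correctness follows from Lemma 2: as long as the band has not been reached, the pointers certify that $E$ crosses the staircase many times, and so the staircase has room to move. In our applications $\rho$ is of order $1/M$ or smaller, so refining the grid makes $\zeta$ as small as we wish.

## 5 Learning Guarantees

### 5.1 Kolmogorov Distance

Applying SWEEP to bands around the empirical distribution gives our main learning result.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, and let $\mathcal C$ be any of the classes $\mathcal S_n$ or $\mathcal M_k$. Given $N=O(\epsilon^{-2}\log(2/\delta))$ samples from any distribution $P$, one can compute $Q\in\mathcal C$ and a number $\widehat o$ such that, with probability at least $1-\delta$,*
$$d_K(Q,P)\le\mathrm{OPT}_K+\epsilon,\qquad|\widehat o-\mathrm{OPT}_K|\le\epsilon.$$
*The running time is $\mathrm{poly}(n,N,B)$ for $\mathcal S_n$ and $\mathrm{poly}(k,N,B)$ for $\mathcal M_k$.*

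The factor in front of $\mathrm{OPT}_K$ is one, and the sample size is optimal already for a single Bernoulli variable. The estimate $\widehat o$ gives a fully tolerant goodness-of-fit test for each class. For Gaussian mixtures, the common variance may also be unknown within a given compact subinterval of $(0,\infty)$. It suffices to try a geometric grid, since changing the standard deviation from $\sigma$ to $\sigma'$ moves a mixture by at most $|\ln(\sigma/\sigma')|$ in $d_K$.

For Bernoulli sums, the dependence on $n$ can be reduced to the length of the input.

**Theorem 3.** *For Bernoulli sums with $\Theta=[0,1]$, Theorem 2 holds with running time $\mathrm{poly}(\log n,N,B)$. The output is a list of parameters with multiplicities.*

### 5.2 Total Variation Distance

Within each class, the Kolmogorov distance controls the total variation distance.

**Lemma 4.** *If $Q,Q'\in\mathcal M_k$, then $\mathrm{TV}(Q,Q')\le2k\,d_K(Q,Q')$. If $Q,Q'\in\mathcal S_n$, then for an absolute constant $C$ and every integer $r\ge1$,*
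$$\mathrm{TV}(Q,Q')\le Cr^3d_K(Q,Q')+Cr2^{-r}.$$

**Theorem 4.** *With the running times of Theorems 2 and 3, the following guarantees hold with probability at least $1-\delta$.*

*(a) For $\mathcal S_n$, a sample of size $N=O(\epsilon^{-2}\log^6(2/\epsilon)\log(2/\delta))$ yields $Q\in\mathcal S_n$ with*
$$\mathrm{TV}(Q,P)\le O\big(\mathrm{OPT}_{\rm TV}\log^3(2/\mathrm{OPT}_{\rm TV})\big)+\epsilon.$$

*(b) For $\mathcal M_k$, a sample of size $N=O(k^2\epsilon^{-2}\log(2/\delta))$ yields $Q\in\mathcal M_k$ with*
$$\mathrm{TV}(Q,P)\le(4k+1)\,\mathrm{OPT}_{\rm TV}+\epsilon.$$

In (a), the first term is read as zero when $\mathrm{OPT}_{\rm TV}=0$. That case, for Bernoulli sums, is the problem posed by Diakonikolas et al. (2016a). In (b), the hypothesis has at most $k$ components, and both the sample size and the running time are polynomial in $k$.

## 6 Conclusion

We showed that total positivity makes minimum-distance estimation tractable despite non-convexity. One algorithm finds a globally near-optimal fit to arbitrary data, for three classes of sums and for mixtures from one-parameter exponential families.

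**Limitations and future directions.** The polynomials in our running times have large degree. The factor one is specific to the Kolmogorov distance: in total variation we lose a polylogarithmic factor for sums and a factor $O(k)$ for mixtures. Each component has a single free parameter, so Gaussian mixtures with unequal means and unequal variances are not covered. It would be interesting to remove any of these restrictions.

## Appendix A. Additional Related Work

**Learning sums.** Daskalakis et al. (2012) gave a quasi-polynomial proper learner for Bernoulli sums. Diakonikolas et al. (2016b) determined the sample complexity in total variation. They also showed that covers have size $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$, which rules out efficient enumeration. The split by variance and the merging of small parameters in the proof of Theorem 3 come from Daskalakis et al. (2012) and Diakonikolas et al. (2016a).

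**Learning mixtures.** Without a bound on the number of components, minimum-distance estimation reduces to linear programming (Deely & Kruse, 1968). With such a bound, the estimator has optimal rates for the parameters (Heinrich & Kahn, 2018), but the program is non-convex. Wu & Yang (2020) give an efficient moment method for well-specified Gaussian location mixtures with bounded means. Li & Schmidt (2017) obtain error $O(\mathrm{OPT}_{\rm TV})+\epsilon$ and allow unequal variances, in time $(k\log(1/\epsilon))^{O(k^4)}+\widetilde O(k/\epsilon^2)$.

**Techniques.** Alternation certificates and the exchange of reference points come from Chebyshev approximation and the Remez algorithm (see Braess, 1986). Our staircases are discrete analogues of the Markov–Krein canonical representations (Karlin & Studden, 1966) and of the extremal root configurations studied by Arnold, Givental and Kostov (see Kostov, 1989). Lemma 2 is a discrete counterpart of an inequality theorem of Gale & Nikaidô (1965). Yu (2017) proved a single-crossing theorem for sums of gamma variables. Step 4 of SWEEP is the greedy form of Maurey's sampling argument (Jones, 1992). Lemma 4 combines the piecewise-polynomial method (Chan et al., 2014) with an estimate of Bernstein (1926) for functions whose derivatives have constant sign.

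## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

For a Bernoulli mass function $f$, the convolution matrix $[f(x-x')]_{x,x'}$ is nonnegative and bidiagonal. For a geometric one, it is the identity or a positive diagonal rescaling of a triangular all-ones matrix. Hence the convolution matrix of any sum of such variables is TN.

If $X$ takes values in $\{0,1,\dots\}$ and has generating function $G(z)$, then, with $\omega=z-1$,
$$\sum_{m\ge1}\Pr(X\ge m)z^{m-1}=\frac{G(z)-1}{\omega}.\tag{2}$$
Each event $\{X\in H\}$ has the form $\{X\ge m\}$ for an integer $m$, and thresholds $m\le0$ give zero rows. So it suffices to consider integer thresholds $m\ge1$.

**Bernoulli sums.** Let $p_i=\theta_{y_i}$, so that $G=\prod_i(1+p_i\omega)$. By (2), the increment at a corner in column $i$ is a nonnegative multiple of the coefficient vector of $\prod_{i'\ne i}(1+p_{i'}\omega)$.

Consider an $r\times r$ minor that uses corners in columns $i_1<\dots<i_r$. Up to nonnegative factors, it equals a minor of the convolution matrix of the other $n-r$ variables times $\det V$. Here column $t$ of $V$ lists the coefficients of $\prod_{t'\ne t}(1+p_{i_{t'}}\omega)$ in the basis $1,z,\dots,z^{r-1}$.

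Passing to the basis $1,\omega,\dots,\omega^{r-1}$ is a unitriangular operation. So is division by $\prod_t(1+p_{i_t}\omega)$ modulo $\omega^r$. After both, column $t$ is $((-p_{i_t})^x)_{0\le x<r}$. Therefore
$$\det V=\prod_{t<t'}(p_{i_t}-p_{i_{t'}})\ge0.$$

**Geometric sums.** Now $G=\prod_i(1-\theta_{y_i}\omega)^{-1}$. For a corner $c=(i,a)$, let $\theta(c)$ be the mean of variable $i$ after $c$ is toggled. This is $\theta_a$ if $c\notin D$ and $\theta_{a-1}$ if $c\in D$. In both cases, the generating functions of $D\cup\{c\}$ and $D\setminus\{c\}$ differ by
$$(\theta_a-\theta_{a-1})\,\omega\,\frac{G(z)}{1-\theta(c)\omega}.$$
By (2), the increment is a nonnegative multiple of the convolution of $Q_D$ with the geometric law of mean $\theta(c)$.

Geometric mass functions, ordered by their means, form a rescaled Vandermonde matrix. So the increments form a TN matrix when thresholds and means both increase. Along a chain the levels strictly decrease, so $\theta(c)$ is nonincreasing. Reversing both orders proves the claim.

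**Exponential sums.** As $h\to0$, $h$ times a geometric variable with mean $\theta/h$ converges in law to an exponential variable with mean $\theta$. The limiting sums have no atoms, so the probabilities of half-lines converge. The claim follows from the geometric case.

**Mixtures.** Temporarily list the half-lines in decreasing order of inclusion, and prepend $H_0=\mathbb R$. The matrix $[\nu_{\theta_a}(H_m)]_{a,m}$ is the product of the matrix of cell probabilities with a triangular all-ones matrix, so it is TN. Its first column consists of ones.

Subtract row $a-1$ from row $a$, for $a=M,\dots,1$. By Fact 2, the matrix $[\nu_{\theta_a}(H_m)-\nu_{\theta_{a-1}}(H_m)]_{a\in[M],m\in[d]}$ is TN. The increment at $(i,a)$ is $1/n$ times its row $a$. Transposing and reversing both orders concludes the proof. ∎

### B.2 Proof of Lemma 1

Suppose that no such $w$ exists. By the minimax theorem, there are weights $\lambda_{t,m}\ge0$, for $m\in I_t$, such that the vector
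$$h_m=\sum_{t:\,m\in I_t}\lambda_{t,m}\chi_t$$
satisfies $\chi_t(A^\top h)_t<0$ for every $t$.

Let $r$ be the number of maximal constant runs of $\chi$. Then $A^\top h$ has an alternation of length $r$ starting with $-\chi_1$. By Fact 1, $h$ has one too, at positions $p_1<\dots<p_r$.

Each $p_x$ belongs to a set $I_{t_x}$ with $\chi_{t_x}=\operatorname{sign}h_{p_x}$. Consecutive indices $t_x$ differ because their signs differ. They increase because the sets $I_t$ are ordered. So $\chi$ has an alternation of length $r$ starting with $-\chi_1$. This requires $r+1$ runs, a contradiction. ∎

### B.3 Proof of Lemma 2

Let $x$ and $y$ be the heights of $E$ and $D$. Discard the columns with $x_i=y_i$, and split the others into maximal runs on which $x_i-y_i$ has constant sign. Let $\chi_1,\dots,\chi_q$ be these alternating signs, where $q\ge1$ because $D\neq E$. Let $R_t$ be the set of boxes of $D\triangle E$ in run $t$.

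Take $(i,a)\in R_t$ and $(i',a')\in R_{t+1}$, so that $i<i'$. If $\chi_t=1$, then $a>y_i\ge y_{i'}\ge a'$. If $\chi_t=-1$, then $a>x_i\ge x_{i'}\ge a'$. Hence boxes from different runs are always ordered by $\prec$. If $s$ is a subsequence of $\chi$, the lemma follows.

Otherwise, either $q<r$, or $q=r$ and $\chi=-s$. In both cases $-\chi$ is a subsequence of $s$. So there are coordinates $p_1<\dots<p_q$ with
$$\chi_t\big(T_{p_t}(E)-T_{p_t}(D)\big)<-\zeta\qquad\text{for all }t.\tag{3}$$

We contradict (3) by walking from $D$ to $E$, toggling each box of $D\triangle E$ once. Let $D'$ be the current diagram. Every unfinished run contains an untoggled corner of $D'$. Indeed, if $\chi_t=1$, take a coordinatewise minimal box of $R_t\setminus D'$. Any smaller box outside $D'$ would lie in $E\setminus D$. It would then lie in $R_t$, since boxes of different runs are coordinatewise incomparable, and this contradicts minimality. If $\chi_t=-1$, take a maximal box of $R_t\cap D'$ and argue symmetrically.

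These corners form a chain. Apply Lemma 1 to their increments, with the signs $\chi_t$ and the sets $I_t=\{p_t\}$. It gives a convex combination $w$ of the available changes of $T$ such that $\chi_tw_{p_t}\ge0$ for every unfinished run $t$. We choose the corner to toggle by Lemma 5 below.

The walk reaches $E$ within $nM$ steps. The run $t$ that finishes last satisfies $\chi_tw_{p_t}\ge0$ at every step. Thus
$$\chi_t\big(T_{p_t}(E)-T_{p_t}(D)\big)\ge-2\rho\sqrt{dnM}\ge-\zeta,$$
which contradicts (3). ∎

**Lemma 5** (greedy rounding). *Start from $e=0\in\mathbb R^d$. At each step, we are given vectors $g_l$ with $\|g_l\|_\infty\le\gamma$ and a convex combination $w$ of them. Then some $l$ satisfies $\langle e,g_l-w\rangle\le0$. If we always update $e\leftarrow e+g_l-w$ with such an $l$, then $\|e\|_2\le2\gamma\sqrt{dt}$ after $t$ steps.*

*Proof.* A convex combination of the inner products equals zero, so one of them is nonpositive. The update then increases $\|e\|_2^2$ by at most $\|g_l-w\|_2^2\le4d\gamma^2$. ∎

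## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3

For even $l$, the set $S_l$ is a diagram. For odd $l$, its complement $S_l^c$ is a diagram. Diagrams are closed under unions and intersections, and
$$D(u)=S_0\cap\big(S_1^c\cup\big(S_2\cap(S_3^c\cup\cdots)\big)\big).$$
So $D(u)$ is a diagram.

By (1), $\kappa$ is nondecreasing along chains. Along an alternating chain its parity changes at each box, so it strictly increases. Moreover $\kappa\le j+1$, because $S_{j+1}$ is empty.

**(a)** Such a chain would start with $\kappa\ge1$ and end with $\kappa\ge j+2$.

**(b)** Let the chain be $b_0\prec\dots\prec b_j$. Then $\kappa(b_l)\equiv l\pmod2$, so $\kappa(b_j)\le j$. This forces $\kappa(b_l)=l$ for all $l$. Hence $b_l\in S_{l-2}\setminus S_l$, and $u_l<u_{l-2}$.

**(c)** Only $\kappa(c_l)$ can change. Before the increment, $c_l$ belongs to $S_{l-2},S_{l-4},\dots$, but not to $S_l$ or $S_{l+2}$. There are three cases.

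- If $c_l\notin S_{l-1}$, then $\kappa(c_l)<l$, and it does not change.
- If $c_l\in S_{l+1}\subseteq S_{l-1}$, then $\kappa(c_l)$ goes from $l$ to $l+2$.
- If $c_l\in S_{l-1}\setminus S_{l+1}$, then $\kappa(c_l)$ goes from $l$ to $l+1$.

Only the last case changes $D(u)$, and it does so as claimed.

Suppose that this case holds for both $l$ and $l+1$. Then $c_{l+1}\in S_l$, so $c_{l+1}$ strictly precedes $c_l$ in the order of $S_l$. Also $c_l\notin S_{l+1}$ and $c_l\ne c_{l+1}$, so $c_{l+1}$ precedes $c_l$ in the order of $S_{l+1}$. By (1), $c_l\prec c_{l+1}$.

**(d)** Round the even counters down to multiples of $n$, and the odd ones down to multiples of $M$. This changes $\kappa$ on at most $k(n+M)$ boxes. Afterwards, the even sets are unions of full rows and the odd sets are unions of full columns. So the height of a column depends only on which odd sets contain it. These sets are nested, and at most $k-1$ of them are nonempty. This leaves at most $k$ heights. ∎

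### C.2 Proof of Theorem 1

Each update in Step 1 decreases a pointer, so that step takes polynomial time. The vector $e$ is a sum of at most $K$ rational vectors of polynomial bit length. The bounds on time and evaluations follow.

Now assume $L\le T(E)\le U$. We show by induction that every iteration can be carried out, and that it maintains $j\le d-1$ and $u_l\le u_{l-2}$. Each iteration then increments one of $d$ counters, each bounded by $nM$, so there are at most $K$ iterations. Assume that all iterations so far have these properties.

**Drift.** We have $\|g_l\|_\infty\le\rho+2\xi\le2\rho$. By Lemma 5, $\|e\|_2\le4d\rho\sqrt{nM}$ at all times. Let $s\in\{\pm1\}$, and consider consecutive iterations in which every vector $w$ computed satisfies $sw_m\ge-2\xi$. The change of $\widetilde T$ over these iterations is the sum of the vectors $w$ plus the change of $e$. Hence $s\widetilde T_m$ decreases by at most
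$$2\xi K+8d\rho\sqrt{nM}\le\zeta.\tag{4}$$

**Pointers stay outside the band.** When it is set, $m_l$ is high for odd $l$ and low for even $l$. While it remains a pointer, Step 3 enforces $|w_{m_l}|\le2\xi$. By (4) and $\xi<\zeta$, the current diagram $D$ satisfies
$$(-1)^l\big(T_{m_l}(E)-T_{m_l}(D)\big)>\zeta\qquad\text{for }1\le l\le j.\tag{5}$$
Directly from the definitions, $T_m(E)-T_m(D)$ exceeds $\zeta$ at every low coordinate, and is below $-\zeta$ at every high one.

**Coordinates do not move far from the band.** After Step 1, a low coordinate $m$ is a pointer or lies in a region with even $l$. In both cases, Step 3 enforces $w_m\ge-2\xi$.

Suppose that $m$ was not low at some time, and consider the last such time. The next iteration decreases $\widetilde T_m$ by at most $2\rho\le\zeta$, and (4) applies to all later ones. Therefore:
$$\text{if }m\text{ has not always been low, then }\widetilde T_m\ge L_m-5\zeta.\tag{6}$$
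No coordinate is high initially, because $T(\emptyset)\le T(E)\le U$. The symmetric argument gives $\widetilde T_m\le U_m+5\zeta$ at all times. So a returned diagram satisfies the claimed inequalities.

**The next iteration can be carried out.** Suppose that the loop continues because $\widetilde T_{m^*}<L_{m^*}-5\zeta$. By (6), $m^*$ has always been low.

We claim that $m^*<m_1$ after Step 1. This holds initially. Consider the first update that would violate it. That update sets $m_1$ to a high coordinate $m$, so $m<m^*$. Just before it, the coordinates
$$m<m^*<m_1<\dots<m_j$$
give $T(E)-T(D)$ an alternation of length $j+2$ starting with $-1$, with all magnitudes above $\zeta$, by (5). Lemma 2 then produces a chain that Lemma 3(a) forbids. This proves the claim.

Consequently $j\le d-1$. Moreover, the coordinates $m^*<m_1<\dots<m_j$ give an alternation of length $j+1$ starting with $+1$. By Lemma 2, there is a chain
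$$b_0\prec\dots\prec b_j,\qquad b_l\in E\setminus D\ \text{ for even }l,\qquad b_l\in D\setminus E\ \text{ for odd }l.\tag{7}$$
By Lemma 3(b), each of $u_0,\dots,u_j$ can be incremented without violating $u_l\le u_{l-2}$.

If Step 2 does not apply, Lemma 3(c) shows that $c_0\prec\dots\prec c_j$ are corners that are alternately added and removed. Apply Lemma 1 with the signs $(-1)^l$ and the sets $[m_l,m_{l+1}]\cap[d]$. It gives a solution of Step 3 for $T$ with no slack, and hence for $\widetilde T$ with slack $2\xi$. Step 4 is possible by Lemma 5. This completes the induction.

**Few heights.** Let $x$ be the heights of $E$, and write $b_l=(i_l,a_l)$ in (7). For each even $l<j$,
$$x_{i_l}\ge a_l>a_{l+1}>x_{i_{l+1}}.$$
If $j\ge2k-1$, then $x$ strictly decreases on $k$ disjoint ranges of columns, so it takes at least $k+1$ values. Hence $j\le2k-2$ throughout whenever $E$ has at most $k$ heights. Lemma 3(d) concludes the proof. ∎

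## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 2

We may assume that $\epsilon$ is rational. Let $\eta=\epsilon/12$ and $N=\lceil\ln(2/\delta)/(2\eta^2)\rceil$. By the DKW inequality (Massart, 1990), the empirical law $\widehat P$ satisfies $d_K(\widehat P,P)\le\eta$ with probability at least $1-\delta$. We work on this event.

Let $H_1,\dots,H_d$, with $d\le2N$, be the open and closed half-lines that start at sample points. Since the empirical tail is constant between sample points, every distribution $Q$ satisfies
$$d_K(Q,\widehat P)=\max_m|Q(H_m)-\widehat P(H_m)|.$$

**Grid for sums.** Let $\theta<\theta'$. An exponential variable with mean $\theta'$ is the sum of one with mean $\theta$ and an independent variable that vanishes with probability $\theta/\theta'$. The same holds for geometric variables, with probability $(1+\theta)/(1+\theta')$. Both facts follow by dividing the generating functions.

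Hence a summand is 1-Lipschitz in total variation with respect to $\theta$ (Bernoulli), $\ln(1+\theta)$ (geometric), or $\ln\theta$ (exponential). Choose a rational grid spanning $\Theta$ whose gaps in this coordinate are at most $\Lambda/M$, where $\Lambda=\mathrm{poly}(B)$. We can then take $\rho=\Lambda/M$, and every member of $\mathcal S_n$ is within $n\Lambda/M$ of some $Q_D$. Choose a polynomially large $M$ with
$$n\Lambda/M\le\eta,\qquad 9d\Lambda\sqrt{n/M}\le\eta.$$

Bernoulli tails are computed by convolution. The other two sums are, up to a shift, absorption times of Markov chains with $n+1$ states. Their tails come from a matrix power or a matrix exponential, which repeated squaring approximates in polynomial time.

**Grid for mixtures.** Each $\nu_\theta(H_m)$ is nondecreasing in $\theta$ by Proposition 1. By bisection, find a grid spanning $\Theta$ on which $\sum_m\nu_\theta(H_m)$ has gaps at most $3d/M$. Set $n=M$, so that we can take $\rho=3d/M^2$.

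Rounding parameters and weights moves any member of $\mathcal M_k$ by at most $(3d+k)/M$ on each $H_m$, and gives a diagram with at most $k$ heights. Choose a polynomially large $M$ such that
$$\frac{3d+k}M\le\eta,\qquad 9d\rho\sqrt{nM}=\frac{27d^2}M\le\eta,\qquad k\rho(n+M)=\frac{6kd}M\le\eta.$$

**Search.** For each multiple $\tau$ of $\eta$ in $[0,1+\eta]$, run SWEEP with $\zeta=\eta$ on the band $\widehat P(H_m)\pm\tau$. For mixtures, round the result by Lemma 3(d), and discard runs with $j>2k-2$. Estimate the distance from each remaining output to $\widehat P$ within $\eta/2$. Return the output $Q$ with the smallest estimate, and let $\widehat o$ be that estimate.

Some diagram, with at most $k$ heights in the mixture case, is within $\mathrm{OPT}_K+2\eta$ of $\widehat P$. So it is feasible for some $\tau\le\mathrm{OPT}_K+3\eta$ in our list. By Proposition 1 and Theorem 1, that run produces a member of $\mathcal C$ within $\mathrm{OPT}_K+10\eta$ of $\widehat P$. Therefore
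$$\mathrm{OPT}_K-\eta\le d_K(Q,\widehat P)\le\mathrm{OPT}_K+11\eta,$$
which implies both claims. ∎

### D.2 Proof of Theorem 3

We use the notation of D.1, with $\eta$ a sufficiently small constant multiple of $\epsilon$. Let $Q^*$ be an optimal Bernoulli sum, with mean $\mu$ and variance $\sigma^2$. We build a list of candidates for each of two cases, and return the best candidate overall.

**Case $\sigma\le2/\eta$.** Let $\gamma=\eta^3/4$. Group the parameters in $(0,\gamma)$ so that each group has sum below $2\gamma$, and all but one have sum at least $\gamma$. Replace a group with sum $g$ by one parameter $g$ and zeros. This costs at most $g^2$ in total variation. These parameters sum to at most $2\sigma^2$, so the total cost is at most $4\gamma\sigma^2\le4\eta$. Treat the parameters in $(1-\gamma,1)$ symmetrically.

Every untouched parameter in $(0,1)$ contributes at least $\gamma/2$ to $\sigma^2$, and so does every group, with at most two exceptions. Hence $Q^*$ is within $8\eta$ of a sum of $n'=\min\{n,O(\eta^{-5})\}$ Bernoulli variables, shifted by an integer $s\in[0,n-n']$.

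If $s>0$ and no sample lies in $[s-1,s+n']$, decreasing $s$ by one does not change the probability of any $H_m$. So it suffices to try $s=0$ and the $O(Nn')$ admissible shifts within $n'+1$ of a sample. For each, we run the search of D.1 with $n'$ summands.

**Case $\sigma>2/\eta$.** By the Berry–Esseen theorem, a Bernoulli sum with standard deviation $\sigma$ is within $1/\sigma$, in $d_K$, of the Gaussian with the same mean and variance. We therefore search over Gaussians with
$$\sigma\ge2/\eta,\qquad\sigma^2\le\mu(1-\mu/n).$$
The mean and variance of $Q^*$ satisfy these constraints.

For a Gaussian and a half-line starting at $t_m$, the band constraint reads $\alpha_m\sigma\le\mu-t_m\le\beta_m\sigma$, where $\alpha_m,\beta_m$ are normal quantiles, possibly infinite. Round them outward to rationals or to $\pm\infty$, widening the band by at most $\eta$. For each $\tau$, we obtain a system of inequalities of degree at most two in two variables. It can be decided, and a solution approximated, in polynomial time (Renegar, 1992).

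Given a solution, choose an integer $\mu'\in[0,n]$ with $|\mu'-\mu|\le1$. For $t\in[0,1]$, the parameters
$$p_i=(1-t)\mathbf 1\{i\le\mu'\}+t\mu'/n$$
give mean $\mu'$ and variance $(1-(1-t)^2)\,\mu'(1-\mu'/n)$. The largest such variance is at least $\sigma^2-1$. So bisection on $t$ gives a standard deviation within $O(1)$ of $\sigma$. By Berry–Esseen again, this sum is within $O(\eta)$ of the Gaussian.

In both cases, some candidate is within $\mathrm{OPT}_K+O(\eta)$ of $\widehat P$, and the distance from every candidate to $\widehat P$ can be estimated within $O(\eta)$. The theorem follows. ∎

### D.3 Proof of Lemma 4

**Mixtures.** The signed measure $Q-Q'$ is a combination of at most $2k$ laws $\nu_\theta$. By Fact 1, its values on the cells of any finite partition into intervals change sign at most $2k-1$ times. Merging cells of equal sign shows that their absolute values sum to at most $4k\,d_K(Q,Q')$. The supremum of this sum over partitions is $2\,\mathrm{TV}(Q,Q')$.

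**Sums.** It suffices to treat the Bernoulli and geometric cases. In the limit used in B.1, $d_K$ converges and $\mathrm{TV}$ is lower semicontinuous, which gives the exponential case.

Let $f$ be the mass function of such a sum, and let $F=\max f$. We approximate $f$ within $O(r2^{-r})$ in $\ell_1$ by a function with $O(r^2)$ polynomial pieces of degree less than $r$.

*Tails.* The convolution matrix of $f$ is TN, so $f$ is log-concave. Let $x_0$ be a mode and $b=\lceil2/F\rceil$. Then $f(x_0\pm b)\le F/2$, since otherwise the mass would exceed one. By log-concavity, $f(x_0\pm tb)\le2^{-t}F$ for all integers $t\ge1$. So $W=[x_0-rb,x_0+rb]$ has at most $7r/F$ points, and the mass outside it is $O(2^{-r})$. Outside $W$ we approximate $f$ by zero.

*Differences.* Let $\Delta$ be the forward difference. By Fact 1, $\Delta^rf$ has at most $r$ sign changes and $\Delta^{r+1}f$ has at most $r+1$. So $W$ splits into at most $2r+2$ intervals $I$, on each of which $\Delta^rf$ is monotone and has constant sign.

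Call the distance from $x\in I$ to the nearest endpoint of $I$ the *margin* of $x$. Suppose that the margin is at least $\ell\ge r$, and let $h=\lfloor\ell/r\rfloor$. The $r$-th difference of $f$ with step $h$ at a point $x'$ is a sum of $h^r$ terms $\Delta^rf(x'+t)$, with $0\le t\le r(h-1)$. For one of the choices $x'=x$ and $x'=x-r(h-1)$, all terms have the same sign and magnitude at least $|\Delta^rf(x)|$. Their sum has magnitude at most $2^rF$. Hence
$$|\Delta^rf(x)|\le(4r/\ell)^rF.$$

*Pieces.* Take an interval of at most $\ell/22$ points, all with margin at least $\ell$. On it, Newton's polynomial of degree $r-1$ based at the left endpoint has error at most
$$\max_{t\le\ell/22}\binom tr\Big(\frac{4r}{\ell}\Big)^rF\le\Big(\frac{4e}{22}\Big)^rF\le2^{-r}F.$$

Let $\ell_0=\max\{22r,\lceil2^{-r}/F\rceil\}$. In each $I$, the margins of at least $\ell_0$ fall into $O(r)$ dyadic ranges, and each range is covered by $O(1)$ such intervals. Their total error is at most $|W|2^{-r}F=O(r2^{-r})$.

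It remains to treat the points with margin below $\ell_0$. If $\ell_0=22r$, there are $O(r^2)$ of them, and each gets its own piece. Otherwise their total mass is $O(r\ell_0F)=O(r2^{-r})$, and we approximate $f$ by zero there.

*Conclusion.* The difference between the approximants of $Q$ and $Q'$ has constant sign on each of $O(r^3)$ intervals $J$ that partition $\mathbb Z$. By the triangle inequality,
$$\|Q-Q'\|_1\le\sum_J|Q(J)-Q'(J)|+O(r2^{-r})\le O(r^3)\,d_K(Q,Q')+O(r2^{-r}).\qquad∎$$

### D.4 Proof of Theorem 4

Run the learner of Theorem 2 or 3 with accuracy $\epsilon'$, and let $Q$ be its output. Take any $Q^*\in\mathcal C$ and let $o=\mathrm{TV}(Q^*,P)$. Since $d_K\le\mathrm{TV}$,
$$d_K(Q,Q^*)\le d_K(Q,P)+d_K(P,Q^*)\le2o+\epsilon'.$$

For mixtures, take $\epsilon'=\epsilon/(2k)$. Lemma 4 gives $\mathrm{TV}(Q,P)\le(4k+1)o+\epsilon$.

For sums, let $x=\min\{1,2o+\epsilon'\}$ and apply Lemma 4 with $r=\lceil\log_2(2/x)\rceil$. We obtain
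$$\mathrm{TV}(Q,P)\le o+O\big(x\log^3(2/x)\big)\le O\big(o\log^3(2/o)\big)+O\big(\epsilon'\log^3(2/\epsilon')\big).$$
The last term is at most $\epsilon$ when $\epsilon'$ is a small constant multiple of $\epsilon/\log^3(2/\epsilon)$. Letting $o$ tend to $\mathrm{OPT}_{\rm TV}$ proves both parts. ∎
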